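# Inner Product Matrices of Incomplete Data at Extreme Missing Rates: A Sharp Threshold and a New Eigenvalue Law

Claude

*Autonomous unpublished manuscript*

## Abstract

With incomplete data, the inner product of two samples is commonly estimated by averaging over the features observed in both. For i.i.d. data and a fixed missing rate $r$, the eigenvalues of the resulting matrix follow a rescaled and shifted Marchenko–Pastur (MP) law, so a linear map corrects them. We determine the eigenvalue distribution for correlated features and for every sequence of missing rates under which the expected number of observed features per sample diverges. It is the free convolution of a generalized MP law with a semicircle law, whose variance is explicit and is governed by the mean overlap $\kappa=(1-r)^2d$. Finite variance suffices. If all moments are finite and polynomially many features are observed per sample, no eigenvalue lies away from the support. For i.i.d. data, the linear correction is consistent if and only if $\kappa\to\infty$, and every increasing affine correction fails when $\kappa$ has a finite positive limit.

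## Keywords

Incomplete Data, Eigenvalue Correction, Free Convolution, Extreme Eigenvalues

## 1 Introduction

Similarity search on incomplete data starts from an estimate $S^o$ of the inner product matrix of $n$ samples with $d$ features. The paper [1] proposes to correct the eigenvalues of $S^o$. Its main theorem [1, Theorem 2] concerns i.i.d. entries and a fixed missing rate $r$, and states that these eigenvalues follow an affine image of the MP law. For unit variance, the map $x\mapsto(1-r)x+r$ therefore restores the true eigenvalue distribution.

The proof replaces the number of features shared by two samples with its mean $\kappa=(1-r)^2d$. This is harmless for fixed $r$. However, the method is aimed at high missing rates, and $\kappa$ is only $3$ when $d=30{,}000$ and $r=99\%$. Two questions arise:

> **Q1.** *What is the spectrum of $S^o$ when the missing rate may tend to one?*
>
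> **Q2.** *Exactly when does the linear correction work?*

Our contributions are the following.

• **A New Eigenvalue Law:** Dividing by random overlaps adds a free semicircular component, which survives exactly when $\kappa$ is of order one (Theorem 1). The law extends to any bounded feature covariance and needs only two moments (Theorem 3).

• **No Outliers:** Under a moment and a sparsity condition, all eigenvalues approach the support, including at interior gaps (Theorem 4). This gives the limits of the extreme eigenvalues.

• **A Sharp Threshold:** The correction of [1] is consistent if and only if $1-r\gg d^{-1/2}$ (Theorem 2).

**Notations.** We write $p=1-r$, $\gamma=n/d$ and $\langle A\rangle=\operatorname{tr}A/d$. Thus $\gamma$ is the reciprocal of the ratio $c$ in [1]. ESD means empirical spectral distribution. The Stieltjes transform of $\mu$ is $\int(x-z)^{-1}d\mu(x)$, the centered semicircle law of variance $s$ is $\mathrm{SC}(s)$, and $\boxplus$ is free additive convolution.

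## 2 Preliminaries

### 2.1 Pairwise Estimation of Inner Products

Let $X=\Sigma^{1/2}Z\in\mathbb R^{d\times n}$. The entries of $Z$ are i.i.d. from a fixed law with mean $0$ and variance $1$. For a constant $K$, we assume $\|\Sigma\|\le K$ and $K^{-1}\le\gamma\le K$. The mask entries $b_{kj}$ are i.i.d. Bernoulli$(p)$ and independent of $X$, and $p\in(0,1]$ may depend on $n$. The estimate is

$$S^o_{ij}=h(N_{ij})\sum_k b_{ki}b_{kj}x_{ki}x_{kj},\qquad N_{ij}=\sum_kb_{ki}b_{kj},$$

where $h(N)=1/N$ for $N\ge1$ and $h(0)=0$. For $N\sim\mathrm{Bin}(d,p^2)$, put

$$\kappa=p^2d,\qquad \alpha=\mathbb P(N\ge1),\qquad \omega=\frac{\kappa\,\mathbb Eh(N)}{\alpha^2}-1 .$$

With $\tau=\langle\Sigma\rangle$, we study the following affine image of $S^o$:

$$\tilde S=\tau I+\frac p\alpha\,(S^o-\tau I).\tag{1}$$

Results on individual eigenvalues use one further assumption.

**Condition (P).** All moments of $Z_{11}$ are finite, and $pd\ge n^{\delta_0}$ for a fixed $\delta_0>0$.

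### 2.2 Existing Eigenvalue Laws and Their Limitations

The closest work is by Jurczak and Rohde [2]. They study the same pairwise normalization and already obtain the law in [1, Theorem 2]. For i.i.d. data with four moments, fixed $r$ and $\lim n/d<1$, they also find the extreme eigenvalues. Li, Pan, Yin and Zhou [3] obtain the limiting law and the absence of outliers for correlated sub-Gaussian features, and [4] studies spiked models. These results leave two gaps.

**(1) Limited Missing Rates:** The number of observations per coordinate is proportional to the dimension in [2], and the normalization in [3] is designed for that regime. Pairwise normalization of very sparse data appears in [5], but for low-rank recovery.

**(2) Limited Normalization:** The theorems of [2] assume diagonal covariance. Those of [3] use a deterministic denominator, and [3, Remark 2.2] identifies the dependence created by $N_{ij}$ as an obstacle.

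Free convolutions of MP and semicircle laws are known for inner product kernel matrices, from Cheng and Singer [6] and Fan and Montanari [7]. We borrow their splitting of a kernel into a linear part and an orthogonal remainder. Their theorems do not apply here: $S^o_{ij}$ depends on both an inner product and an overlap, and at bounded $\kappa$ that inner product is not asymptotically Gaussian.

## 3 Inner Product Estimation for I.I.D. Data

In this section $\Sigma=I$, and $\gamma\in(0,\infty)$ denotes the limit of $n/d$. The complete matrix $S^*=X^\top X/d$ has limiting law $\mathrm{MP}_\gamma$.

### 3.1 Eigenvalue Distribution at High Missing Rates

Define $\omega(0)=\omega(\infty)=0$ and

$$\omega(\lambda)=\frac{\lambda e^{-\lambda}}{(1-e^{-\lambda})^2}\sum_{k\ge1}\frac{\lambda^k}{k\cdot k!}-1\qquad(0<\lambda<\infty).$$

The last quantity is strictly positive, by Cauchy–Schwarz applied to a Poisson variable.

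**Theorem 1 (Eigenvalue Distribution at High Missing Rates).** *Suppose $pd\to\infty$ and $\kappa\to\lambda\in[0,\infty]$. Put $\Psi(s)=-\gamma/s+1/(1+s)-\omega(\lambda)s$.*

*(a) Almost surely, the ESD of $\tilde S$ converges weakly to*

$$\mu=\mathrm{MP}_\gamma\boxplus\mathrm{SC}\big(\gamma\,\omega(\lambda)\big).$$

*(b) The extreme points of $\operatorname{supp}\mu$ are $E_-=\sup_{s>0}\Psi(s)$ and $E_+=\min_{-1<s<0}\Psi(s)$. The support has two components if $\gamma>(1+\omega(\lambda)^{1/3})^3$, and one otherwise.*

*(c) Under (P), $\lambda_{\min}(\tilde S)\to E_-$ and $\lambda_{\max}(\tilde S)\to E_+$ almost surely.*

There are thus three regimes.

| Mean overlap | Scale $p/\alpha$ in (1) | Limit of $\tilde S$ |
|---|---|---|
| $\kappa\to\infty$ | $\sim p$ | $\mathrm{MP}_\gamma$ |
| $\kappa\to\lambda\in(0,\infty)$ | $\sim p/(1-e^{-\lambda})$ | $\mathrm{MP}_\gamma\boxplus\mathrm{SC}(\gamma\omega(\lambda))$ |
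| $\kappa\to0$ | $\sim1/(pd)$ | $\mathrm{MP}_\gamma$ |

The first row contains [1, Theorem 2] for unit variance. In the second row, $\omega(3)\approx0.366$. For $\gamma=1$, the support is then about $[-0.81,4.18]$ instead of $[0,4]$. At the same overlap, the $n-d$ null eigenvalues of $S^*$ correspond to a separate cluster only when $n/d$ exceeds about $5$.

The assumption $pd\to\infty$ cannot be dropped. If $pd$ stays bounded, a positive fraction of the samples is entirely missing. This creates an atom, whereas $\mathrm{MP}_\gamma$ has none for $\gamma\le1$.

### 3.2 Optimality Analysis

The correction in [1, Algorithm 1] applies $x\mapsto px+r$ to the largest $\min(n,d)$ eigenvalues of $S^o$ and sets the others to zero. Call a correction *consistent* if its ESD converges almost surely to $\mathrm{MP}_\gamma$.

**Theorem 2 (Sharp Threshold for Eigenvalue Correction).** *For an arbitrary sequence of missing rates, this correction is consistent if and only if $(1-r)^2d\to\infty$. If $(1-r)^2d\to\lambda\in(0,\infty)$, it remains inconsistent when $x\mapsto px+r$ is replaced by any increasing affine maps, even data-dependent ones.*

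## 4 Inner Product Estimation for Non-I.I.D. Data

For general $\Sigma$, put

$$T=p\Sigma+r\operatorname{diag}(\Sigma),\qquad \beta=\frac\omega d\sum_k\Sigma_{kk}^2 .$$

Let $\mu_n$ be the probability measure whose Stieltjes transform $m=m(z)\in\mathbb C^+$ solves

$$z=-\frac1m+\big\langle T(I+\gamma mT)^{-1}\big\rangle-\gamma\beta m,\qquad z\in\mathbb C^+.\tag{2}$$

For $\beta=0$, this is the generalized MP law $\nu_n$ of a Gram matrix with feature covariance $T$ [9]. In general $\mu_n=\nu_n\boxplus\mathrm{SC}(\gamma\beta)$, by the identity $m_{\mu_n}(z)=m_{\nu_n}(z+\gamma\beta m_{\mu_n}(z))$ [10]. These measures have uniformly bounded support.

**Theorem 3 (Eigenvalue Distribution for Separable Data).** *If $pd\to\infty$, the bounded Lipschitz distance between the ESD of $\tilde S$ and $\mu_n$ tends to zero almost surely.*

**Theorem 4 (No Eigenvalues Outside the Support).** *Assume (P). For all $\varepsilon,D>0$ and all large $n$, with probability at least $1-n^{-D}$, every eigenvalue of $\tilde S$ lies within $\varepsilon$ of $\operatorname{supp}\mu_n$.*

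**Remark.** *As in [3], the relevant covariance is $T$ rather than $\Sigma$. The variance of $\nu_n$ is $\gamma\langle T^2\rangle$, while the complete-data law has variance $\gamma\langle\Sigma^2\rangle$. So the relation between $S^o$ and $S^*$ stated in [1, Theorem 5] cannot hold for general $\Sigma$.*

## 5 Conclusion

The mean overlap determines the spectrum of the pairwise estimate. When it is of order one, the random denominators change the shape of the limiting law, and affine correction is impossible. Our results assume a common missing rate, whereas [2, 3] allow coordinate-dependent rates in their regime. We do not claim that the moment and sparsity requirements in (P) are optimal.

## A Proof

We first prove a general criterion for the absence of outliers (A.2) and verify it for incomplete data (A.3–A.4). The theorems follow in A.5–A.8.

### A.1 Tools and Basic Identities

An event has *overwhelming probability* if its complement has probability at most $n^{-D}$ for every $D$ and all large $n$. We write $Y\prec a$, or $Y=O_\prec(a)$, if for every $\varepsilon>0$ we have $|Y|\le n^\varepsilon a$ with overwhelming probability, uniformly in all indices. Under (P), all variables below have $L^q$ norms bounded by a power of $n$. Exceptional events are therefore negligible in expectations and conditional expectations.

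We use four standard facts, for fixed $q\ge2$.

**(T1)** If $y$ has i.i.d. standardized entries with all moments, then $\|y^\top Ay-\operatorname{tr}A\|_{L^q}\le C_q\|A\|_F$ [9, Lemma B.26]. This includes bilinear forms in two independent vectors.

**(T2)** Let $Q$ be a function of i.i.d. Bernoulli$(p)$ variables $b_l$, and let $\partial_lQ$ be its change when $b_l$ is flipped. Then $\|Q-\mathbb EQ\|_{L^q}\le C_q\|\mathcal V^{1/2}\|_{L^q}$, where $\mathcal V=\sum_l(b_l+p)|\partial_lQ|^2$ [13].

**(T3)** Put $\|Y\|_q^q=\mathbb E\operatorname{tr}|Y|^q$. Real matrix martingale differences $Y_j$ satisfy [14]

$$\Big\|\sum Y_j\Big\|_q\le C_q\Big[\Big\|\Big(\sum\mathbb E_{j-1}Y_jY_j^\top\Big)^{1/2}\Big\|_q+\Big\|\Big(\sum\mathbb E_{j-1}Y_j^\top Y_j\Big)^{1/2}\Big\|_q+\Big(\sum\|Y_j\|_q^q\Big)^{1/q}\Big].$$

**(T4)** Changing one sample changes our symmetric matrices by rank at most two. By McDiarmid's inequality, the Stieltjes transform of the ESD has sub-Gaussian fluctuations of size $C/(\sqrt n\operatorname{Im}z)$.

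**Lemma 5.** *Let $g(N)=\kappa h(N)/\alpha-1$. Then $-1\le g\le\kappa$, and*

$$\mathbb E[Ng(N)]=0,\qquad\mathbb E[Ng(N)^2]=\kappa\omega,\qquad 0\le\omega\le C\min(\kappa,\kappa^{-1}).$$

*Also, $p/\alpha\le2$ if $pd\ge1$.*

PROOF. The identities are direct. Since $\alpha\ge1-e^{-\kappa}\ge\kappa/(1+\kappa)$, we have $g\le\kappa$ and $p/\alpha\le p+1/(pd)$. Since $\mathbb Eh(N)\le\alpha$, we have $\omega\le\kappa$. Finally,

$$\mathbb Eh(N)\le\mathbb E\Big[\frac1{N+1}+\frac3{(N+1)(N+2)}\Big]\le\frac1\kappa+\frac3{\kappa^2},$$

so $1+\omega\le(1+3/\kappa)(1+1/\kappa)^2$. □

The next lemma holds for any $T\succeq0$ and $\beta\ge0$ bounded by a constant.

**Lemma 6.** *Equation (2) has only one solution in $\mathbb C^+$. For each eigenvalue $t$ of $T$, the function $m_t=m/(1+\gamma tm)$ is the Stieltjes transform of a probability measure supported in $\operatorname{supp}\mu_n$. If $x\in\mathbb R$ is at distance at least $\varepsilon$ from this support, then $m=m(x)$ satisfies*

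$$|m|+\|(I+\gamma mT)^{-1}\|\le C_\varepsilon,\qquad 1-\gamma m^2(\beta+\chi)\ge c_\varepsilon>0,\tag{3}$$

*where $\chi=\langle T^2(I+\gamma mT)^{-2}\rangle$.*

PROOF. Taking imaginary parts in (2) gives

$$1-\gamma|m|^2\big(\beta+\langle T^2|I+\gamma mT|^{-2}\rangle\big)=|m|^2\operatorname{Im}z/\operatorname{Im}m>0.\tag{4}$$

Two distinct solutions would satisfy

$$1=\gamma m_1m_2\big(\beta+\langle T^2(I+\gamma m_1T)^{-1}(I+\gamma m_2T)^{-1}\rangle\big),$$

which contradicts (4) by Cauchy–Schwarz.

The function $m_t$ maps $\mathbb C^+$ to itself and behaves like $-1/z$ at infinity, so it is the Stieltjes transform of a probability measure. By (4), $t^2|m_t|^2\le d/\gamma$. For fixed $n$, the function $(1+\gamma tm)^{-1}=1-\gamma tm_t$ is therefore bounded on $\mathbb C^+$. Hence $\operatorname{Im}m_t\le C_n\operatorname{Im}m$, which proves the support inclusion.

It follows that $|m(x)|,|m_t(x)|\le1/\varepsilon$, giving the first bound in (3). Letting $z\to x$ in (4) gives $1-\gamma m^2(\beta+\chi)\ge\varepsilon^2m^2$. The same quantity is at least $1-C_\varepsilon m^2$. Together these give the second bound. □

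### A.2 A Criterion for the Absence of Outliers

Let $\xi_1,\dots,\xi_n$ be i.i.d., let $u_i=u(\xi_i)\in\mathbb R^d$, and put $U=[u_1,\dots,u_n]$. Let $M$ have diagonal entries $\tau=\langle T\rangle$ and off-diagonal entries $k(\xi_i,\xi_j)$, for a symmetric real kernel $k$. Write

$$V=[u_1,\dots,u_{n-1}],\quad u=u_n,\quad w=(M_{jn})_{j<n},\quad\rho=w-V^\top u,\quad\zeta=(u,\rho).$$

Here and in A.4, $\mathbb E_n$ integrates over $\xi_n$ alone.

**Proposition 7.** *Suppose that for some fixed $\delta\in(0,1/2)$:*

*(C1) $\|U\|+\|M\|\prec1$, with $L^q$ norms bounded by a power of $n$;*

*(C2) $\|d\,\mathbb E_n\zeta\zeta^\top-T\oplus\beta I\|\prec n^{-\delta}$;*

*(C3) $\zeta^\top A\zeta-\mathbb E_n\zeta^\top A\zeta\prec n^{-\delta}$, uniformly over complex matrices $A$ with $\|A\|\le1$ that depend on $\xi_1,\dots,\xi_{n-1}$.*

*Then the Stieltjes transform of the ESD of $M$, minus the solution $m(z)$ of (2), tends to zero in probability at each $z\in\mathbb C^+$. For every $\varepsilon>0$, with overwhelming probability the spectrum of $M$ lies within $\varepsilon$ of $\operatorname{supp}\mu_n$.*

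High powers of the resolvent are also used to exclude outliers in [8]. Here we bound them by a recursion that removes one sample.

PROOF. Put $\eta=n^{-\delta/20}$ and $G=(M-z)^{-1}$. Let $G'$ be the resolvent of the minor without index $n$. Pad $G'$, $V$ and $w$ with zeros, and put $\psi=e_n-G'w$. For every vector $f$, block inversion gives

$$Gf=G'f+(Gf)_n\psi,\qquad (Gf)_n=G_{nn}(f_n-w^\top G'f),\qquad G_{nn}^{-1}=\tau-z-w^\top G'w.\tag{5}$$

**Step 1: a global law with a rate.** Let $\operatorname{Im}z\ge\eta$ and $|z|\le2/\eta$. Put $s=\operatorname{tr}G/n$ and $\bar s=\mathbb Es$. For a deterministic function $A$ of $T$, put

$$\phi(A)=\langle AUGU^\top\rangle,\qquad v=U^\top Au.$$

The matrix $G-G'$ has rank one and norm at most $2/\eta$. Thus (C1)–(C3) give

$$\begin{aligned}w^\top G'w&\approx\phi(T)+\gamma\beta s,&\qquad w^\top G'v&\approx\phi(AT),\\ v^\top G'v&\approx\phi(ATA),& v_n&\approx\langle AT\rangle.\end{aligned}\tag{6}$$

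The errors are $O_\prec(n^{-\delta}\eta^{-1})$ for $\|A\|\le1$, and they scale homogeneously in $A$.

By exchangeability, the same estimates hold with any index in place of $n$. By (5), all $G_{ii}^{-1}$ agree up to $O_\prec(n^{-\delta}\eta^{-1})$. With (T4), this gives $G_{ii}=\bar s+O_\prec(n^{-\delta}\eta^{-3})$. Applying (5) to each term of $\phi(A)=d^{-1}\sum_i(GU^\top Au_i)_i$ yields

$$\phi(A)=\gamma\bar s\big(\langle AT\rangle-\phi(AT)\big)+O_\prec(\|A\|n^{-\delta}\eta^{-4}).$$

By (C1), $\operatorname{Im}\bar s\ge c\eta^3$, so $\|(I+\gamma\bar sT)^{-1}\|\le C\eta^{-4}$. Replacing $A$ with $A(I+\gamma\bar sT)^{-1}$, we obtain

$$\phi(A)=\gamma\bar s\,\langle AT(I+\gamma\bar sT)^{-1}\rangle+O_\prec(\|A\|n^{-\delta}\eta^{-8}).$$

Insert the case $A=T$ into the last identity in (5). It shows that $\bar s$ solves (2) at a point $z'=z+O_\prec(n^{-\delta}\eta^{-9})$. By uniqueness, $\bar s=m(z')$. The functions $m$ and $m_t$ are $4\eta^{-2}$-Lipschitz on $\{\operatorname{Im}z\ge\eta/2\}$. Hence, for bounded $A$ and with overwhelming probability,

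$$G_{nn},\ s=m(z)+O(\eta^2),\qquad\phi(A)=\gamma\langle AT\,m_T(z)\rangle+O(\eta^2),\tag{7}$$

where $m_T=m(I+\gamma mT)^{-1}$. This proves the first claim.

**Step 2: expanding a resolvent power.** Let $z=x+i\eta$, where $|x|\le1/\eta$ and $\operatorname{dist}(x,\operatorname{supp}\mu_n)\ge\varepsilon$. From now on,

$$m=m(x)\in\mathbb R,\qquad A=T(I+\gamma mT)^{-1},\qquad v=U^\top Au.$$

By Lemma 6, $A$ is bounded, and $m(z)$ and $m_t(z)$ differ by $O(\eta)$ from their real values at $x$. So (5)–(7) give, on an event $\Omega$ of overwhelming probability,

$$G_{nn}=m+O(\eta),\qquad(Gv)_n=m\chi+O(\eta),\qquad\|G'w\|+\|G'v\|\le C.\tag{8}$$

The last bound uses $\|G'f\|^2=\operatorname{Im}(f^\top G'f)/\eta$ for real $f$. We also include $\|U\|^2\le n^{1/4}$ in $\Omega$.

Fix an integer $q\ge3$, and put

$$\Lambda=1+\|G'^qw\|+\|G'^qv\|,\qquad\Theta=\Lambda^{1/(q-1)}.$$

On $\Omega$, Hölder's inequality in the eigenbasis of $G'$ shows that $\|G'^jw\|$, $\|G'^jv\|$ and $\|G'^{j-1}\psi\|$ are at most $C\Theta^{j-1}$ for $1\le j\le q$. Iterating (5) gives

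$$G^jf=G'^jf+\sum_{l=1}^j(G^lf)_n\,G'^{j-l}\psi.\tag{9}$$

Since $Ge_n=G_{nn}\psi$ is bounded, we have $|(G^lf)_n|\le C\|G^{l-1}f\|$ for $l\ge2$. For $f\in\{e_n,v\}$, induction in (9) now shows that $\|G^jf\|\le C\Theta^{j-1}$, and that each term with $l\ge2$ has norm at most $C\Theta^{j-2}$. With $R=\eta\Lambda+\Theta^{q-2}$, it follows that

$$G^qe_n=-mG'^qw+O(R),\qquad G^qv=G'^q(v-m\chi w)+O(R).\tag{10}$$

Read as a matrix identity, (9) also gives

$$\|G^q-G'^q\|_F\le\sum_{l=1}^q\|G'^{q-l}\psi\|\,\|G^le_n\|\le C\Lambda.\tag{11}$$

**Step 3: closing the recursion.** The matrices $F=G^q\bar G^q$ and $F'=G'^q\bar G'^q$ are real and positive semidefinite. Define

$$\mathfrak a=\frac1d\mathbb E\operatorname{tr}F',\qquad\mathfrak b(J)=\mathbb E\langle JVF'V^\top\rangle,\qquad\mathfrak b=\mathfrak b(T),\qquad W=1+\mathfrak a+\mathfrak b.$$

Since $F'$ does not depend on $\xi_n$, (C1) and (C2) give

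$$\begin{aligned}\mathbb E\,w^\top F'w&=\mathfrak b+\beta\mathfrak a+o(W),\\ \mathbb E\,w^\top F'v&=\mathfrak b(AT)+o(W),\\ \mathbb E\,v^\top F'v&=\mathfrak b(ATA)+o(W).\end{aligned}$$

As $ATA\preceq CT$, we get $\mathbb E\Lambda^2\le CW$. By (11), replacing $F'$ with $F$ and $V$ with $U$ changes $\mathfrak a$ and $\mathfrak b(A)$ by $O(n^{-1/4}W)+o(1)$.

We claim that $W$ is bounded uniformly in $n$ and $x$. Otherwise $W\to\infty$ along some sequence. On that sequence, Jensen's inequality gives

$$\mathbb E[R\Lambda]\le C\eta W+CW^{1-1/(2q-2)}=o(W).$$

Exchangeability gives

$$\frac1d\mathbb E\operatorname{tr}F=\gamma\,\mathbb E\|G^qe_n\|^2,\qquad\mathbb E\langle AUFU^\top\rangle=\gamma\,\mathbb E\,(G^qe_n)^*G^qv.$$

Substituting (10), we obtain

$$\begin{aligned}\mathfrak a&=\gamma m^2(\mathfrak b+\beta\mathfrak a)+o(W),\\ \mathfrak b(A)&=-\gamma m\,\mathfrak b(AT)+\gamma m^2\chi(\mathfrak b+\beta\mathfrak a)+o(W).\end{aligned}$$

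Since $A+\gamma mAT=T$, the second equation reads $\mathfrak b=\gamma m^2\chi(\mathfrak b+\beta\mathfrak a)+o(W)$. Adding $\beta$ times the first gives

$$\big(1-\gamma m^2(\beta+\chi)\big)(\mathfrak b+\beta\mathfrak a)=o(W).$$

By (3), $\mathfrak b+\beta\mathfrak a=o(W)$. The two equations then force $\mathfrak a+\mathfrak b=o(W)$, a contradiction.

Thus $\mathbb E\operatorname{tr}F\le C_{q,\varepsilon}n$. An eigenvalue within $\eta$ of $x$ forces $\operatorname{tr}F\ge(2\eta^2)^{-q}$, which has probability at most $Cn\eta^{2q}$. Take a union bound over the $O(\eta^{-2})$ admissible points $x\in\eta\mathbb Z$. By (C1), $\|M\|\le1/\eta$ with overwhelming probability. Since $q$ and $\varepsilon$ are arbitrary, the proof is complete. □

### A.3 Two Estimates for Masked Data

Return to Section 2, and let $\xi_j$ consist of the $j$-th sample and its mask. Put

$$u_{kj}=\frac{b_{kj}x_{kj}}{\sqrt{pd}},\qquad I_j=\{k:b_{kj}=1\},\qquad J_k=\{j:b_{kj}=1\}.$$

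Then $d\,\mathbb Euu^\top=T$ and

$$\tilde S_{ij}=(1+g(N_{ij}))\,u_i^\top u_j\qquad(i\ne j).$$

Let $M$ be $\tilde S$ with its diagonal replaced by $\tau$. Let $M^0$ be $U^\top U$ with its diagonal replaced by $\tau$.

**Lemma 8.** *If $Z_{11}$ has all moments, $pd\ge1$ and $\|A\|\le1$, then $\|u^\top Au-\langle AT\rangle\|_{L^q}\le C_q(pd)^{-1/2}$.*

PROOF. Given the mask $b$ of $u$, (T1) bounds the fluctuation by $C_q|I_n|^{1/2}/(pd)$. The conditional mean is $b^\top(A\circ\Sigma)b/(pd)$, where $\circ$ is the entrywise product. By Cauchy–Schwarz, the absolute row and column sums of $A\circ\Sigma$ are at most $K$. A flip therefore changes the conditional mean by at most $2K/(pd)$. Apply (T2) and the binomial moment bound $\big\||I_n|\big\|_{L^q}\le C_qpd$. □

Let $H=(H^k_{ij})$ be a real array, symmetric in $i,j$, that depends only on the mask. Define

$$\mathcal L(H)_{ij}=\sum_kH^k_{ij}u_{ki}u_{kj},\qquad\vartheta(H)=\max_{k,\ i\in J_k}\frac1{pd}\sum_{j\in J_k\setminus\{i\}}(H^k_{ij})^2.$$

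Let $\mathcal L^\circ(H)$ be the off-diagonal part of $\mathcal L(H)$.

**Lemma 9.** *Under (P), $\|\mathcal L(H)\|\prec\max|H|$ and $\|\mathcal L^\circ(H)\|\prec\vartheta(H)^{1/2}$. In particular, $\|U\|\prec1$.*

PROOF. With overwhelming probability, all $|I_j|\le2pd$ and all $|J_k|\le2pn$. Fix such a mask, write $\vartheta=\vartheta(H)$, and put

$$\Phi=\sup_{\max|H|\le1}\big(\mathbb E\|\mathcal L(H)\|^q\big)^{1/q}<\infty.$$

The strictly upper triangular part of $\mathcal L(H)$ is $\sum_jc_je_j^\top$, where

$$c_j(i)=\mathbf 1_{i<j}\sum_kH^k_{ij}u_{ki}u_{kj}.$$

These summands are martingale differences when the samples are revealed in order. By (T1) and Minkowski's inequality,

$$(\mathbb E\|c_j\|^q)^{2/q}\le\frac{C_q}{(pd)^2}\sum_{k\in I_j}\sum_{i\in J_k\setminus\{j\}}(H^k_{ij})^2\le C_q\vartheta.$$

This controls the last two terms in (T3). For the first term, $\Sigma\preceq KI$ gives

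$$\sum_j\mathbb E_{j-1}c_jc_j^\top\preceq K\mathcal L(\tilde H),\qquad\tilde H^k_{ii'}=\frac{b_{ki}b_{ki'}}{pd}\sum_{j\in J_k,\ j>\max(i,i')}H^k_{ij}H^k_{i'j}.$$

By Cauchy–Schwarz, $\max|\tilde H|\le\vartheta$. Hence

$$\big(\mathbb E\|\mathcal L^\circ(H)\|^q\big)^{1/q}\le C_qn^{1/q}\sqrt{\vartheta(1+\Phi)}.\tag{12}$$

If $\max|H|\le1$, then $\vartheta\le2\gamma$. The diagonal part then has norm at most $\max_i\|u_i\|^2$, whose $L^q$ norm is at most $C_qn^{1/q}$. Thus $\Phi\le C_qn^{1/q}\sqrt{1+\Phi}$, so $\Phi\le C_qn^{2/q}$. Since $q$ is arbitrary, this bound and (12) prove the lemma. □

### A.4 The Critical Regime

**Lemma 10.** *Assume (P) and $\log\kappa/\log n\to0$. Then $M$ satisfies (C1)–(C3), with $T$ and $\beta$ as in Section 4 and with errors $O_\prec(n^{-1/4})$.*

PROOF. Here $p=n^{-1/2+o(1)}$ and $\|g\|_\infty\le1+\kappa\prec1$. So (C1) follows from Lemma 9. Moment and Chernoff bounds give, for $i\ne j$ and $k\ne l$,

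$$|u_{kj}|\prec n^{-1/4},\qquad|I_j|-pd\prec n^{1/4},\qquad|J_k|\prec n^{1/2},\qquad N_{ij}+|J_k\cap J_l|\prec1.\tag{13}$$

Write $b_k=b_{kn}$, and let $i,j$ range below $n$. Note that $\rho_j=g(N_{jn})u_j^\top u$.

**Proof of (C2).** Take real vectors $f,y$ of norm at most one. All bounds below hold simultaneously for these vectors. Put

$$N_j^k=\sum_{l\ne k}b_{lj}b_l,\qquad\sigma_k=\sum_jy_ju_{kj}\,g(1+N_j^k),\qquad\theta_k=f_k+\sigma_k.$$

Then $f^\top u+y^\top\rho=\sum_ku_{kn}\theta_k$, and $\theta_k$ does not depend on $b_k$. Let $\Gamma_{kl}$ be the change in $\sigma_k$ when $b_l$ is set to one, with $\Gamma_{kk}=0$. We obtain

$$d\,\mathbb E_n(f^\top u+y^\top\rho)^2=\sum_k\Sigma_{kk}\mathbb E_n\theta_k^2+p\sum_{k\ne l}\Sigma_{kl}\,\mathbb E_n(\theta_k+\Gamma_{kl})(\theta_l+\Gamma_{lk}).\tag{14}$$

For $k\in I_j$, the conditional law of $N_j^k$ is $\mathrm{Bin}(|I_j|-1,p)$. A $\mathrm{Bin}(a,t)$ law is within $at^2$ of $\mathrm{Poisson}(at)$ in total variation. By (13), the law of $N_j^k$ is therefore within $O_\prec(n^{-1/4})$ of $\mathrm{Bin}(d-1,p^2)$. For any function $\varphi$,

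$$\mathbb E[N\varphi(N)]=\kappa\,\mathbb E\varphi\big(1+\mathrm{Bin}(d-1,p^2)\big).$$

Lemma 5 now yields

$$\bar g_j:=\mathbb E_ng(1+N_j^k)\prec n^{-1/4},\qquad\operatorname{Var}_ng(1+N_j^k)=\omega+O_\prec(n^{-1/4}).$$

Since $\bar g_j$ is the same for all $k\in I_j$, we have $\|\mathbb E_n\sigma\|=\|V\operatorname{diag}(\bar g)y\|\prec n^{-1/4}$.

Next, $\sum_k\Sigma_{kk}\operatorname{Var}_n\sigma_k=y^\top\mathcal L(H)y$, where

$$H^k_{ij}=\Sigma_{kk}\operatorname{Cov}_n\big(g(1+N_i^k),\,g(1+N_j^k)\big).$$

For $i\ne j$, the two counts share at most $N_{ij}$ Bernoulli variables. All of these vanish with probability at least $1-pN_{ij}$, and deleting them makes the counts independent. Hence $|H^k_{ij}|\le C\|g\|_\infty^2pN_{ij}\prec n^{-1/2}$. Lemma 9 gives $\|\mathcal L^\circ(H)\|\prec n^{-1/2}$. By Lemma 8, the diagonal entries are

$$\mathcal L(H)_{jj}=\big(\omega+O_\prec(n^{-1/4})\big)\,u_j^\top\operatorname{diag}(\Sigma)u_j=\beta+O_\prec(n^{-1/4}).$$

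So the first sum in (14) equals

$$f^\top\operatorname{diag}(\Sigma)f+\beta\|y\|^2+O_\prec(n^{-1/4}).$$

The same calculation without the weights $\Sigma_{kk}$ gives $\mathbb E_n\|\theta\|^2\prec1$.

For the second sum in (14), only samples in $J_k\cap J_l$ contribute to $\Gamma_{kl}$. By (13), whatever the last mask,

$$\Gamma_{kl}^2\prec n^{-1/2}\sum_{j\in J_k\cap J_l}y_j^2,\qquad\|\Gamma\|_F^2\prec n^{-1/2}\max_j|I_j|^2\prec n^{1/2}.$$

Every row of $\Sigma$ has Euclidean norm at most $K$. The three kinds of terms are therefore bounded as follows:

$$\begin{aligned}p\,\mathbb E_n\Big|\sum_{k\ne l}\Sigma_{kl}\theta_k\theta_l\Big|&\le2Kp\,\mathbb E_n\|\theta\|^2\prec n^{-1/2},\\ p\,\mathbb E_n\sum_{k\ne l}|\Sigma_{kl}\theta_k\Gamma_{lk}|&\le Kp\,\mathbb E_n\|\theta\|\|\Gamma\|_F\prec n^{-1/4},\\ p\,\mathbb E_n\sum_{k\ne l}|\Sigma_{kl}\Gamma_{kl}\Gamma_{lk}|&\prec pn^{-1/2}\max_j|I_j|^{3/2}\prec n^{-1/4}.\end{aligned}$$

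Since $\|T-\operatorname{diag}(\Sigma)\|\le2Kp$, (C2) follows.

**Proof of (C3).** We may take $A=A^\top$. Put $Q=\zeta^\top A\zeta$. Given the mask, $\zeta$ is a linear function of the last data vector, with rank at most $|I_n|$ and squared norm $O_\prec(n^{-1/2})$. If $\mathbb E_x$ integrates over that data vector, (T1) gives

$$Q-\mathbb E_xQ\prec|I_n|^{1/2}n^{-1/2}\prec n^{-1/4}.$$

Flipping $b_l$ changes only coordinate $l$ of $u$ and the coordinates of $\rho$ in $J_l$. Call this set of coordinates $\mathcal S_l$. By (13), $\rho_j\prec n^{-1/2}$ both before and after the flip. So the change in $\zeta$ has squared norm $O_\prec(n^{-1/2})$, and

$$|\partial_lQ|^2\prec n^{-1/2}\|(A\zeta)_{\mathcal S_l}\|^2+n^{-1}.$$

Sum these bounds with weights $b_l+p$. Coordinate $j$ of the second block receives total weight $N_{jn}+p|I_j|\prec1$. Each coordinate of the first block receives weight at most $2$. Also $\|\zeta\|\prec1$ and $\sum_l(b_l+p)\prec n^{1/2}$. Thus $\mathcal V\prec n^{-1/2}$.

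By (T2), $Q-\mathbb E_bQ\prec n^{-1/4}$, where $\mathbb E_b$ integrates over the last mask. Finally,

$$Q-\mathbb E_nQ=(Q-\mathbb E_xQ)+\mathbb E_x(Q-\mathbb E_bQ).\qquad□$$

### A.5 Proof of Theorem 4

We have $S^o_{ii}=\|u_i\|^2pd/|I_i|$. Lemmas 5 and 8 and Chernoff's bound give $\|\tilde S-M\|\prec(pd)^{-1/2}$. It suffices to treat subsequences on which $\log\kappa/\log n$ has a limit $\ell$.

If $\ell=0$, apply Lemma 10 and Proposition 7.

For $\ell\ne0$, note that $M-M^0=\mathcal L^\circ(H)$ with $H^k_{ij}=g(N_{ij})$ for $i\ne j$ and $H^k_{ii}=0$.

• If $\ell>0$, Chernoff's bound gives $g(N_{ij})\prec\kappa^{-1/2}$. Lemma 9 then gives $\|M-M^0\|\prec\kappa^{-1/2}$.

• If $\ell<0$, then $|g(1)|\le\kappa$ and $|g|\le1$. Condition on the mask of sample $i$, with $k\in I_i$ and $|I_i|\le2pd$. The events $\{j\in J_k,\ N_{ij}\ge2\}$, $j\ne i$, are independent and have probability at most $2p\kappa$. Hence $\vartheta(H)\prec\kappa+1/(pd)$, and Lemma 9 gives $\|M-M^0\|\prec(\kappa+1/(pd))^{1/2}$.

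In both cases the difference is polynomially small. For $M^0$ we have $\rho=0$, so Lemmas 8 and 9 verify (C1)–(C3) with $\beta=0$. Proposition 7 places its spectrum near $\operatorname{supp}\nu_n$.

A semicircular element of variance $\gamma\beta$ has norm $2\sqrt{\gamma\beta}$. The supports of $\nu_n$ and $\mu_n$ are therefore within this Hausdorff distance of each other. It tends to zero by Lemma 5. □

### A.6 Proof of Theorem 3

By (T4) and Borel–Cantelli, it suffices to show that the expected Stieltjes transform of $\tilde S$, minus $m(z)$, tends to zero for each fixed $z$. A symmetric perturbation $\Delta$ changes this transform by at most $n^{-1}\operatorname{tr}|\Delta|/(\operatorname{Im}z)^2$, and $n^{-1}\operatorname{tr}|\Delta|\le n^{-1/2}\|\Delta\|_F$.

Replace the entries of $Z$ by bounded, centered, unit-variance functions of them, at $L^2$ distance at most $\varepsilon$. Given the mask, $u_i^\top u_j$ changes in mean square by at most $C\varepsilon^2N_{ij}/(pd)^2$. Since $\mathbb E[N(1+g(N))^2]=\kappa(1+\omega)$, each off-diagonal entry of $\tilde S$ changes in mean square by at most $C\varepsilon^2/d$. Each diagonal entry changes in $L^1$ by at most $C\varepsilon$. We may therefore assume that $Z$ is bounded.

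By Lemma 8, $\|u_i\|^2-\tau\to0$ in $L^2$. Thus $S^o_{ii}-\tau\to0$ in probability, and also in $L^1$ because its second moment is bounded. So we may replace $\tilde S$ with $M$, and $M^0$ with $U^\top U$.

Pass to a subsequence on which $\gamma$, the ESD of $T$, and $\kappa$ converge, the last to $\lambda\in[0,\infty]$. If $0<\lambda<\infty$, then (P) holds, and Lemma 10 and Proposition 7 apply.

Otherwise $\omega\to0$, and Lemma 5 gives

$$n^{-1}\mathbb E\|M-M^0\|_F^2\le C\omega\to0.$$

Bai and Zhou [12, Theorem 1.1] prove the generalized MP law for i.i.d. columns $y\in\mathbb R^d$ under the following conditions: their covariance $T$ is bounded and has a convergent ESD, and $\mathbb E|y^\top Ay-\operatorname{tr}AT|^2=o(d^2)$ for all bounded $A$. Lemma 8 verifies the last condition for $y=\sqrt d\,u$. So the ESD of $U^\top U$ has the same limit as $\nu_n$. This is also the limit of $\mu_n$, since $\beta\to0$. □

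### A.7 Proof of Theorem 1

Here $T=I$ and $\beta=\omega$. Poisson approximation and Lemma 5 give $\omega\to\omega(\lambda)$, so (a) follows from Theorem 3.

For (b), we use the method of [11]. With $s=\gamma m$, equation (2) reads $z=\Psi(s)$. If a real $x$ lies outside the support, differentiating this equation shows that $x=\Psi(s)$ for a real $s\notin\{0,-1\}$ with $\Psi'(s)>0$. Conversely, at such a point the local inverse of $\Psi$ maps the upper half-plane into itself. By uniqueness it equals $\gamma m$, so $\Psi(s)$ lies outside the support.

The condition $\Psi'(s)>0$ is

$$\gamma>\frac{s^2}{(1+s)^2}+\omega(\lambda)s^2.$$

On each of $(-1,0)$ and $(0,\infty)$, the right side increases with $|s|$. These two ranges give the rays $(E_+,\infty)$ and $(-\infty,E_-)$. On $(-\infty,-1)$, the right side is convex and has infimum $(1+\omega(\lambda)^{1/3})^3$. This range gives one further gap exactly when $\gamma$ exceeds that value.

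The same formulas give the edges of $\mu_n$. As an infimum of continuous functions, $E_+$ is upper semicontinuous in $(\gamma,\omega)$. Likewise, $E_-$ is lower semicontinuous. Theorem 4 and Borel–Cantelli therefore give

$$\limsup\lambda_{\max}(\tilde S)\le E_+,\qquad\liminf\lambda_{\min}(\tilde S)\ge E_-.$$

The reverse inequalities follow from (a). □

### A.8 Proof of Theorem 2

We have $pS^o+rI=I+\alpha(\tilde S-I)$. If $\kappa\to\infty$, then $pd\to\infty$ and $\alpha\to1$, so Theorem 1 gives the limit $\mathrm{MP}_\gamma$. Setting the smallest $(n-d)_+$ eigenvalues to zero preserves this limit, since they form its atom at zero.

Otherwise, pass to a subsequence with $\kappa\to\lambda<\infty$. If $\lambda=0$, then for $i\ne j$,

$$\mathbb E(pS^o_{ij})^2=p^2\,\mathbb Eh(N)\le\kappa^2/d,\qquad p\,\mathbb E|S^o_{ii}-1|\le2p\to0.$$

So the ESD of $pS^o+rI$ tends to $\delta_1$ in probability. The corrected ESD has a purely atomic limit and is inconsistent.

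Now let $0<\lambda<\infty$, and suppose that some increasing affine correction is consistent. By [10], $\mu$ has a continuous density $\varrho$. The largest $\min(n,d)$ eigenvalues of $\tilde S$ converge in distribution to the normalized restriction of $\mu$ to a half-line. By the convergence of types theorem, this restriction is an affine image of the normalized continuous part of $\mathrm{MP}_\gamma$. Hence, on some open interval, $\varrho(x)^2$ is a positive rational function of $x$.

On that interval, the cubic $\Psi(s)=x$ has two conjugate roots $s_1,s_2$ with

$$(s_1-s_2)^2=-4\pi^2\gamma^2\varrho(x)^2\in\mathbb C(x)\setminus\{0\}.$$

Since $\omega(\lambda)>0$, the rational function $\Psi$ has degree three, so this cubic is irreducible over $\mathbb C(x)$. Its Galois group is transitive on the three roots, and hence on the three unordered pairs of roots. All three squared differences are therefore equal and nonzero. This is impossible, because

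$$(s_1-s_2)+(s_2-s_3)+(s_3-s_1)=0,$$

while $\pm1\pm1\pm1\ne0$. □
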